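# Exact Fixed-Time Sliding Mode Attitude Tracking on SO(3) in Moving Connected Admissible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully actuated spacecraft with known inertia must follow an admissible reference attitude under pointing constraints and matched disturbances with a known bound. The constraints may involve several instruments, overlap, and move, provided that the admissible set stays connected. For any prescribed time, a memoryless and locally bounded sliding mode law is constructed. Every Filippov solution starting outside a closed set of Hausdorff dimension at most five respects the constraints and has zero tracking error after that time. For fixed constraints, solutions starting in this exceptional set are safe as well. Adding one binary variable, which switches at most twice, gives safety and exact fixed-time tracking from every admissible attitude and every angular velocity. If a fixed admissible set is not simply connected, no memoryless locally bounded law has an exceptional set of smaller dimension. The torque is not uniformly bounded, and the general design uses geodesics of an auxiliary metric. A closed form is given for almost-global regulation with one instrument and disjoint fixed cones.

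## I. Introduction

During a slew, a spacecraft must keep telescopes and star trackers away from bright bodies while keeping antennas and solar arrays within their working cones. These restrictions concern different body axes, their forbidden regions intersect, and they change along the orbit. A time-critical maneuver must also end by a deadline.

Potential functions are a standard way to enforce such restrictions by feedback [2], [3]. Navigation functions [4] remove spurious minima and give almost-global asymptotic stability among conic constraints on spheres [5]. Sawant and Tayebi [6] obtain safety and almost-global asymptotic stability for undisturbed second-order dynamics among fixed, separated, star-shaped obstacles. Moving cones have been studied for reduced attitude [9], and [10] treats one moving cone as a soft constraint at the kinematic level.

Deadlines are addressed in [7], [8], with convergence to a neighborhood of the target. The closest work is that of Barman, Kumar and Gupta [1], who consider one instrument and fixed, disjoint cones. Their main theorem asserts safety and fixed-time convergence to a neighborhood of the reference under a sliding mode law. The excluded initial attitudes are those at half a turn from the reference. Section V shows that this exceptional set is in general topologically impossible, so no result of [1] is used below.

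Obstructions to global stabilization are classical [11], [12], and hybrid feedback overcomes them on unconstrained SO(3) [13]. Montgomery and Sanfelice [14] use two modes, a gradient flow and an escape flow, for asymptotic stabilization of a point. The global law below borrows this architecture.

The contributions, under Assumptions 1 and 2 below, are the following.

(i) A bounded potential is constructed for any family of connected admissible sets. Its gradient is locally bounded away from zero and dominates the effect of reference and constraint motion (Theorem 1).

(ii) An SO(3)-valued sliding variable yields a memoryless, locally bounded law with **exact** tracking in a prescribed time. The exceptional initial states form a null set that depends neither on the disturbance nor on future motion. For fixed constraints, **all** initial states are safe (Theorems 2 and 3).

(iii) One bit of memory makes safety and exact fixed-time tracking **global**, including for moving and merging constraints (Theorem 4).

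(iv) For a fixed admissible set that is not simply connected, which includes the setting of [1], the dimension of the exceptional set in (ii) is optimal and the bit in (iii) is necessary (Theorem 5).

## II. Preliminaries and Problem Statement

### A. Notations

The identity matrix is $I$, the Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $w^\times x=w\times x$. The group SO(3) carries the metric $|Rw^\times|=|w|$. The distance from $I$ to $R$ is then the rotation angle $\phi(R)\in[0,\pi]$. Products carry the product metric. Differential inequalities are understood almost everywhere.

### B. Definitions and Lemmas

Solutions are Filippov solutions [22]. They exist when the right-hand side is measurable and locally bounded, and they can be continued as long as they remain in a compact subset of its domain. A hybrid solution [23] may flow while it is in the flow set and may jump when it is in the jump set.

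**Lemma 1** ([24, Ch. 10]). *Let $o$ be a point of a complete connected Riemannian manifold. For a unit vector $\hat\xi$ at $o$, let the cut time $c(\hat\xi)\in(0,\infty]$ be the supremum of the lengths for which the geodesic in direction $\hat\xi$ is minimizing. Then $\exp_o$ maps $\{s\hat\xi:0\le s<c(\hat\xi)\}$ diffeomorphically onto the complement of the cut locus $\{\exp_o(c(\hat\xi)\hat\xi):c(\hat\xi)<\infty\}$.*

### C. Spacecraft Attitude Kinematics and Dynamics

The spacecraft obeys
$$\dot R=R\omega^\times,\qquad J\dot\omega=-\omega^\times J\omega+\tau+\tau_d ,$$
with known inertia $J$. The reference satisfies $\dot R_d=R_d\omega_d^\times$. Put $R_e=R_d^\top R$ and $e_\omega=\omega-R_e^\top\omega_d$. The torque
$$\tau=\omega^\times J\omega-Je_\omega^\times R_e^\top\omega_d+JR_e^\top\dot\omega_d+Ju \tag{1}$$
gives
$$\dot R_e=R_ee_\omega^\times,\qquad \dot e_\omega=u+d,\qquad d=J^{-1}\tau_d. \tag{2}$$
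The state $(R_e,e_\omega)=(I,0)$ is called the *target*.

### D. Attitude Pointing Constraints and Forbidden Regions

The constraints depend on a parameter $\lambda$ in a connected Riemannian manifold $\Lambda$. For fixed constraints, $\Lambda$ is a point.

**Assumption 1.** The admissible sets are $\mathcal M_\lambda=\{R:\rho(\lambda,R)>0\}$. The function $\rho:\Lambda\times\mathrm{SO}(3)\to[0,1]$ is continuous, smooth where positive, and $\frac12$-Lipschitz in $R$. Each $\mathcal M_\lambda$ is nonempty and connected.

Consider constraints $y_i^\top Rg_i<\cos\theta_i$, $i=1,\dots,n$, whose unit vectors $y_i,g_i$ and half-angles $\theta_i$ depend smoothly on $\lambda$. One may take
$$\rho=\frac1n\prod_{i=1}^n\frac{\max\{\cos\theta_i-y_i^\top Rg_i,\,0\}}{2}.$$
Keep-in cones have the same form. Any fixed connected open set is also allowed, since it is the positivity set of a smooth function.

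Connectedness is necessary for almost-global tracking. It holds in [1], where the admissible set is a circle bundle over a sphere with disjoint closed caps removed.

**Assumption 2.** The signals $\lambda$ and $\omega_d$ are locally Lipschitz, and $R_d(t)\in\mathcal M_{\lambda(t)}$ for all $t$. The disturbance is measurable, and $|d(t)|\le\bar d$ with $\bar d$ known. The controller knows the state and the current values of $\lambda,\dot\lambda,R_d,\omega_d,\dot\omega_d$.

Write $b=(\lambda,R_d)$ and $\rho_b(S)=\rho(\lambda,R_dS)$. Define
$$\mathcal B=\{b:\rho_b(I)>0\},\qquad \mathcal X=\{(b,S)\in\mathcal B\times\mathrm{SO}(3):\rho_b(S)>0\}.$$
Thus $|\dot b|^2=|\dot\lambda|^2+|\omega_d|^2$, and a state is admissible exactly when $(b,R_e)\in\mathcal X$.

### E. Problem Statement

A maximal solution starting at time $t_0$ is *safe* if it exists and is admissible for all $t\ge t_0$. Given $T>0$, the goal is a locally bounded feedback under which solutions are safe, the target is Lyapunov stable, and the state equals the target for $t\ge t_0+T$. The time $T$ must not depend on the initial state, as in [26], or on the signals in Assumption 2.

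## III. An Attitude Potential Function on SO(3)

Equip $\{S:\rho_b(S)>0\}$ with the metric $g_b$ in which $Sw^\times$ has length $|w|/\rho_b(S)$. Let $\ell(b,S)$ be the $g_b$-distance from $I$ to $S$. Since $\rho\le1$, we have $\ell\ge\phi(S)$.

**Lemma 2.** *Each $g_b$ is complete, and $\ell$ is locally Lipschitz on $\mathcal X$. The set $\{b\in Q,\ \ell\le L\}$ is compact for every compact $Q\subset\mathcal B$ and every $L$.*

*Proof.* The function $\log\rho_b$ is $\frac12$-Lipschitz for $g_b$. Hence $\rho_b\ge\rho_b(I)e^{-L/2}$ on every path from $I$ of length at most $L$. This proves completeness.

An admissible path remains admissible for nearby $b$, so $\ell$ is locally bounded. The minimizing geodesics associated with points near a given point of $\mathcal X$ therefore lie in one compact subset of $\mathcal X$. There, $g_b$ and $g_{b'}$ differ by a factor $1+O(\operatorname{dist}(b,b'))$. Together with the triangle inequality in $S$, this gives the Lipschitz property. Compactness follows from continuity of $\ell$ and the lower bound on $\rho_b$. ∎

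Let $\Phi(b,\xi)$ be the point reached at time one by the $g_b$-geodesic leaving $I$ with velocity $\rho_b(I)\xi^\times$. This geodesic has length $|\xi|$, and $\Phi$ is smooth on $\mathcal B\times\mathbb R^3$. Call $\xi$ *minimizing* if $\ell(b,\Phi(b,\xi))=|\xi|$. Let $c(b,\hat\xi)$ be the cut time.

The controller must outrun the cut locus as $b$ changes, which requires Lipschitz control of $c$. Such results originate in [15], [16]; see also [17]–[19]. A version in which the metric varies is needed here, so a proof is given. The second-order cancellation in Step 2 is a parametric form of one used in [17].

**Lemma 3.** *For every $L>0$, the function $\log\min\{c,L\}$ is locally Lipschitz on $\mathcal B\times\mathbb S^2$.*

*Proof.* Absorb changes of direction into the parameter by putting $\beta=(b,O)$, $O\in\mathrm{SO}(3)$, and $\Phi(\beta,\xi)=\Phi(b,O\xi)$. Let $\beta(t)$ be a smooth path with $|\dot\beta|\le1$ in a fixed compact set. The constants below depend only on this set and on $L$.

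Regard $\Phi$ as matrix-valued, write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and set
$$V(\xi)=\partial_\xi\Phi(\beta,\xi)\xi,\qquad P(\xi)=\frac{V(\xi)}{2\rho_b(\Phi(\beta,\xi))^2},\qquad Y(\xi)=\partial_\beta\Phi(\beta,\xi)\dot\beta .$$
Thus $V$ is the terminal velocity, and $\langle P,\cdot\rangle=g_b(V,\cdot)$ on tangent vectors. The Gauss lemma reads
$$\langle P(\xi),\partial_\xi\Phi(\beta,\xi)\zeta\rangle=\xi\cdot\zeta\qquad(\zeta\in\mathbb R^3). \tag{3}$$

*Step 1: first variation.* Let $S(t)$ be smooth, and consider a time at which $\ell(b(t),S(t))$ is differentiable. If $\eta$ is minimizing and $\Phi(\beta,\eta)=S$ at that time, then
$$\ell\dot\ell=\langle P(\eta),\dot S-Y(\eta)\rangle. \tag{4}$$
This is trivial if $\eta=0$. Otherwise, take $s<1$ close to one. The function
$$(\beta,S)\mapsto s|\eta|+\operatorname{dist}_{g_b}(\Phi(\beta,s\eta),S)$$
is smooth near the point considered and touches $\ell$ from above. Its differential in $S$ is $\langle P(\eta),\cdot\rangle/|\eta|$, and it is constant on $S=\Phi(\beta,\eta)$. These facts give (4).

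*Step 2: geodesics with a common endpoint.* If $|\xi|,|\eta|\le L$ and $\Phi(\beta,\xi)=\Phi(\beta,\eta)$, then
$$|\langle P(\eta),Y(\xi)-Y(\eta)\rangle|\le C_1|\xi-\eta|^2\le C_2|V(\xi)-V(\eta)|_{g_b}^2. \tag{5}$$
Indeed, put $\zeta=\xi-\eta$. Taylor's formula gives
$$\partial_\xi\Phi(\beta,\eta)\zeta=O(|\zeta|^2),\qquad Y(\xi)-Y(\eta)=\partial_\xi Y(\eta)\zeta+O(|\zeta|^2).$$
Differentiating (3) in $\beta$ gives
$$\langle P(\eta),\partial_\xi Y(\eta)\zeta\rangle=-\langle\partial_\beta P(\eta)\dot\beta,\ \partial_\xi\Phi(\beta,\eta)\zeta\rangle=O(|\zeta|^2).$$
This proves the first inequality. The second holds because the reversed geodesic flow recovers the initial velocity smoothly from $b$, the endpoint, and the terminal velocity.

*Step 3: persistence of minimality.* Let $\xi_0$ be minimizing at $\beta(0)$, with $|\xi_0|\le L$. Put
$$C=2C_2,\quad \xi(t)=e^{-Ct}\xi_0,\quad S(t)=\Phi(\beta(t),\xi(t)),\quad E=\tfrac12(|\xi|^2-\ell^2).$$
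Then $E$ is nonnegative and locally Lipschitz, and $E(0)=0$. With $\eta$ minimizing for $S(t)$, equations (4) and (5) give
$$\begin{aligned}
\dot E&=-C|\xi|^2+Cg_b(V(\eta),V(\xi))-\langle P(\eta),Y(\xi)-Y(\eta)\rangle\\
&=-CE-\tfrac C2|V(\xi)-V(\eta)|_{g_b}^2-\langle P(\eta),Y(\xi)-Y(\eta)\rangle\le0 .
\end{aligned}$$
Hence $\xi(t)$ remains minimizing. Along the path, $\min\{c,L\}$ is therefore at least $e^{-Ct}$ times its initial value. Reversing the path proves the lemma. ∎

For $S\ne I$ outside the cut locus, let $Sp^\times$ be the terminal velocity of the unit-speed minimizing geodesic from $I$ to $S$. Then $|p|=\rho_b(S)\le1$. For a function $\Psi(b,S)$, define its gradient $e_r\in\mathbb R^3$ by $\partial_S\Psi[Sw^\times]=e_r\cdot w$.

**Theorem 1.** *Under Assumption 1, there are continuous functions $\Psi:\mathcal X\to[0,1]$ and $\kappa:\mathcal X\to[1,\infty)$, with $\kappa\ge1/\rho_b(S)$, such that:*

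*(i) For each $b$, the set $\{S:\Psi=1\}$ is the cut locus of $I$. It is a countable union of Lipschitz images of planar sets.*

*(ii) The set $\{b\in Q,\ \Psi\le a\}$ is compact whenever $Q\subset\mathcal B$ is compact and $a<1$.*

*(iii) $\phi(S)/9\le\Psi\le\kappa\phi(S)$.*

*(iv) On $\{0<\Psi<1\}$, the function $\Psi$ is smooth and*
$$|e_r|\ge e_r\cdot p\ge1/\kappa,\qquad |\partial_b\Psi|\le\kappa\Psi|e_r|. \tag{6}$$

*Proof.* In polar coordinates $\xi=s\hat\xi$, define
$$\Psi_0(b,\hat\xi,s)=\frac{s}{\min\{c(b,\hat\xi),\,1+s\}} .$$
By Lemma 3, $\Psi_0$ is locally Lipschitz. Moreover, there is a positive continuous function $C(b,s)$ on $\mathcal B\times[0,\infty)$ such that, almost everywhere,
$$\frac{s}{1+s}\le\Psi_0\le sC,\qquad|\partial_b\Psi_0|\le sC,\qquad\partial_s\Psi_0\ge(1+s)^{-2}.$$
On the open set $\mathcal D=\{0<s<c\}$ we have $0<\Psi_0<1$, and $\Psi_0=1$ where $s=c$.

Smooth $\Psi_0$ on $\mathcal D$ as in converse Lyapunov theory [27]. Take a locally finite partition of unity $\chi_j$, compactly supported in product charts. Let $\Psi_j$ be a mollification of $\Psi_0$ in the $j$th chart, and set $\widetilde\Psi=\sum_j\chi_j\Psi_j$. Then
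$$d\widetilde\Psi=\sum_j\chi_j\,d\Psi_j+\sum_j(\Psi_j-\Psi_0)\,d\chi_j .$$
Each $d\Psi_j$ is an average of nearby values of $d\Psi_0$. Sufficiently small mollification radii therefore give
$$|\widetilde\Psi-\Psi_0|\le\tfrac12\Psi_0(1-\Psi_0),\qquad|\partial_b\widetilde\Psi|\le2sC,\qquad\partial_s\widetilde\Psi\ge\tfrac12(1+s)^{-2}. \tag{7}$$

Using Lemma 1, define $\Psi(b,\Phi(b,s\hat\xi))=\widetilde\Psi(b,\hat\xi,s)$ for points of $\mathcal D$. Set $\Psi=0$ at $S=I$ and $\Psi=1$ on the cut locus.

Along a convergent sequence in $\mathcal X$, minimizing vectors are bounded and their limit points are minimizing, by Lemma 2. Continuity of $\Psi_0$ and (7) thus imply continuity of $\Psi$. Smoothness on $\{0<\Psi<1\}$ follows from the inverse function theorem. Lemma 3 gives (i).

By (7),
$$1-\Psi\le\frac{3}{2(1+\ell)},\qquad \frac{\ell}{2(1+\ell)}\le\Psi\le\tfrac32C\ell .$$
The first inequality and Lemma 2 give (ii). The second gives $\Psi\ge\phi/9$, because $\ell\ge\phi$ and $2+2\pi<9$. Since $\ell$ is locally Lipschitz and vanishes at $S=I$, it also shows that $\Psi/\phi$ is locally bounded.

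Finally, $e_r\cdot p=\partial_s\widetilde\Psi\ge\frac12(1+\ell)^{-2}$. The identity $\Phi(b,0)=I$ implies $|\partial_b\Phi|=O(|\xi|)$ on compact sets. On any compact subset of $\mathcal X$, wherever $0<\Psi<1$, the chain rule therefore gives
$$|\partial_b\Psi|\le|\partial_b\widetilde\Psi|+|e_r||\partial_b\Phi|\le C'\ell(1+|e_r|)\le C''\Psi|e_r| .$$
All lower bounds required of $\kappa$ are thus bounded on compact subsets of $\mathcal X$. A partition of unity provides a continuous majorant. ∎

**Remark 1.** The function $\kappa$ stays finite on the cut locus. Unlike a smooth navigation function, $\Psi$ has no saddle near which descent slows down. This permits a uniform settling time with locally bounded control.

## IV. Design of the Exact Fixed-Time Sliding Mode Controller

Fix a reaching time $T_r>0$ and a sliding time $T_s>0$. For an admissible state, set
$$v=\frac{T_s}{3}e_\omega,\qquad N=\big(3-\operatorname{tr}R_e+|v|^4\big)^{1/4},\qquad z=Nv,\qquad\sigma=\frac{\rho_b(R_e)\,z}{\sqrt{1+|z|^2}} .$$
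The sliding variable is the rotation
$$S=R_e\exp(\sigma^\times), \tag{8}$$
and the sliding manifold is $S=I$. The variable $S$ is continuous, and it is smooth away from the target.

Thus $S$ lies slightly ahead of $R_e$ in the direction of motion. The look-ahead idea resembles the capture point of legged locomotion [20]. The quadratic scaling near the target comes from nonsingular terminal sliding modes [21]. Other sliding manifolds on Lie groups are studied in [28].

Let $A(\sigma)=\int_0^1\exp(-s\sigma^\times)\,ds$, and let $\dot\sigma_0$ be the time derivative of $\sigma$ with its argument $e_\omega$ held fixed. Away from the target,
$$\dot S=S\nu^\times,\qquad\nu=\exp(-\sigma^\times)e_\omega+A(\sigma)\dot\sigma=f+G(u+d), \tag{9}$$
where
$$f=\exp(-\sigma^\times)e_\omega+A(\sigma)\dot\sigma_0,\qquad G=A(\sigma)\,\frac{\partial\sigma}{\partial e_\omega}.$$
The vector $\sigma$ points along $e_\omega$, and $\sigma^\top A(\sigma)=\sigma^\top\exp(-\sigma^\times)=\sigma^\top$. Hence, for $e_\omega\ne0$,
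$$\frac{d|\sigma|}{dt}=\frac{\sigma\cdot\nu}{|\sigma|}-|e_\omega|. \tag{10}$$

**Theorem 2.** *If an admissible solution of (2) has $S(t)=I$ for all $t\ge t_1$, then it equals the target for all $t\ge t_1+T_s$.*

*Proof.* Here $\phi=\phi(R_e)=|\sigma|<1$, and (10) gives $\dot\phi=-|e_\omega|$ while $\phi>0$. Since $|\sigma|\le|z|$ and $3-\operatorname{tr}R_e\le\phi^2$,
$$\phi^4\le|v|^4(\phi^2+|v|^4).$$
This forces $|v|^4\ge\phi^2/2$, so $|v|\ge\frac23\sqrt\phi$. Therefore $\frac d{dt}\sqrt\phi\le-1/T_s$ while $\phi>0$. Thus $\phi$ reaches zero within $T_s$ and stays there. Finally, $\sigma=0$ implies $e_\omega=0$. ∎

The next lemma reduces safety of the second-order system to confinement of $S$.

**Lemma 4.** *For admissible states, the following hold.*

*(i) $(b,S)\in\mathcal X$ and $\rho_b(R_e)\ge\frac23\rho_b(S)$.*

*(ii) Away from the target, $G$ is invertible and $\|G\|\le T_s$. As $N\to0$, uniformly for $b$ in a compact set and bounded $\dot b$,*
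$$\|G\|+|f|=O(N),\qquad\|G^{-1}\|=O(1/N),\qquad\phi(S)=O(N^2).$$

*(iii) Suppose that on a bounded time interval $(b,S)$ stays in a compact subset of $\mathcal X$, and $\nu$ is essentially bounded where it is defined. Then $(b,R_e,e_\omega)$ stays in a compact subset of $\mathcal X\times\mathbb R^3$.*

*Proof.* (i) This follows from $|\rho_b(S)-\rho_b(R_e)|\le|\sigma|/2<\rho_b(R_e)/2$.

(ii) The matrix $\partial z/\partial v=NI+|v|^2N^{-3}vv^\top$ has eigenvalues in $[N,2N]$. The matrix $\partial\sigma/\partial z$ is positive definite, has norm at most $(1+|z|^2)^{-1/2}$, and equals $\rho_b(R_e)I$ at $z=0$. Since $|\sigma|<1$, the matrix $A(\sigma)$ is invertible, and $\|A(\sigma)\|\le1$.

Moreover, $|z|\ge|v|^2$ gives $N^4\le4+|z|^2\le4(1+|z|^2)^2$. Hence $\|G\|\le2\sqrt2\,T_s/3\le T_s$. The estimates on $G$ and $G^{-1}$ follow as well.

Next, $|\frac d{dt}\operatorname{tr}R_e|\le2N^2|e_\omega|$. The derivative of $z$ with $v$ held fixed thus has norm at most $|e_\omega|/2=O(N)$, which gives $f=O(N)$. Finally, $\phi(R_e)\le\pi N^2/2$ and $|\sigma|\le N^2$.

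(iii) By (i), $(b,R_e)$ stays in a compact subset of $\mathcal X$. Put $h=\rho_b(R_e)-|\sigma|>0$. Assumption 1 and (10) give, for $e_\omega\ne0$,
$$\dot h\ge\tfrac12|e_\omega|-|\nu|-C|\dot b|\ge\tfrac12|e_\omega|-C' .$$
Because $|v|^2\le|z|\le|v|(4+|v|^4)^{1/4}$, on this compact set $h\to0$ if and only if $|e_\omega|\to\infty$. So $h$ increases whenever it is below some positive threshold. It is therefore bounded away from zero, and $e_\omega$ is bounded. ∎

From now on, $\Psi,\kappa,e_r,p$ are evaluated at $(b,S)$. Define
$$\Delta=\bar d\,T_s,\qquad k=2\kappa\Big(\frac{\sqrt\Psi}{T_r}+\Psi|\dot b|\Big),\qquad K=\kappa^2\Psi\,\big(k+2\Delta+|\dot b|\big)^2 .$$
The memoryless control law is (1) with
$$u=G^{-1}(\nu_1-f),\qquad\nu_1=-\big(k+\bar d\|G\|\big)\frac{e_r}{|e_r|}-Kp. \tag{11}$$
Set $\nu_1=0$ where $\Psi\in\{0,1\}$, and $u=0$ at the target. Let $\mathcal N_b$ be the set of admissible states with $\Psi(b,S)=1$. The first main result follows.

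**Theorem 3.** *Under Assumptions 1 and 2, the law (1), (11) has the following properties.*

*(i) It is locally bounded, including at the target and on $\mathcal N_b$. Filippov solutions exist from every admissible state. The set $\mathcal N_b$ is closed in the admissible state space and has Hausdorff dimension at most five.*

*(ii) Every maximal solution starting at time $t_0$ outside $\mathcal N_{b(t_0)}$ is safe and satisfies*
$$R(t)=R_d(t),\qquad\omega(t)=\omega_d(t)\qquad\text{for all }t\ge t_0+T_r+T_s .$$

*(iii) If $\lambda$ is constant, every maximal solution from every admissible state is safe.*

*(iv) The target is Lyapunov stable. The stability is uniform in $t_0$ if $b(t)$ stays in a compact subset of $\mathcal B$.*

*Proof.* (i) Away from the target, local boundedness follows from continuity of $\kappa$ and $G^{-1}$. Near the target, Theorem 1(iii) and Lemma 4(ii) give $\Psi=O(N^2)$. Hence $\nu_1-f=O(N)$ and $u=O(1)$. The law is measurable, so solutions exist.

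Since $G$ is invertible, $(R_e,e_\omega)\mapsto(R_e,S)$ is a local diffeomorphism away from the target. By Theorem 1(i), $\mathcal N_b$ is a countable union of Lipschitz images of subsets of $\mathbb R^5$. It is closed by continuity of $\Psi$ and $S$.

(ii) Away from the target, $f$ and $G$ are continuous in the state. Along a solution, $\nu-Gd$ therefore belongs to the Filippov convexification of $\nu_1$. In particular,
$$|\nu|\le k+K+2\Delta. \tag{12}$$
On $\{0<\Psi<1\}$ the law is continuous in the state, and $\nu=\nu_1+Gd$. There, (6) gives
$$\dot\Psi\le-k|e_r|-\frac K\kappa+\kappa\Psi|e_r||\dot b|\le-W,\qquad W:=\frac{2\sqrt\Psi}{T_r}+\Psi|\dot b|+\frac K\kappa. \tag{13}$$
The continuous function $\Psi(t)$ starts below one. By (13), it can neither increase in $(0,1)$ nor leave zero.

Theorem 1(ii) now confines $(b,S)$ to a compact set on every bounded time interval. By (12) and Lemma 4(iii), the solution is safe. Finally, $\frac d{dt}\sqrt\Psi\le-1/T_r$ while $\Psi>0$. Hence $S=I$ from time $t_0+T_r$ on, and Theorem 2 applies.

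(iii) If $\Psi<1$ at some time, apply (ii). Suppose instead that $\Psi=1$ throughout the interval of existence.

Let $\mathcal P$ be the compact set of vectors $p$ arising from all minimizing geodesics to $S$. Limits of nearby values of $p$ belong to $\mathcal P$. By the definition of a Filippov solution, the body angular velocity of $Z=R_dS$ therefore has the form
$$S^\top\omega_d+\nu=-K\bar p+e,\qquad\bar p\in\operatorname{conv}\mathcal P,$$
where
$$|e|\le k+2\Delta+|\dot b|=\sqrt K/\kappa\le\sqrt K\,\rho_b(S).$$

Now $\ell$ is the distance between $R_d$ and $Z$ in the fixed metric with length element $|w|/\rho(\lambda,\cdot)$. The first variation inequality gives, for every $p\in\mathcal P$,
$$\dot\ell\le\frac{p\cdot(-K\bar p+e)}{\rho_b(S)^2}+\frac{|\omega_d|}{\rho_b(I)} .$$
This is affine in $p$, so it also holds for $p=\bar p$. With $x=|\bar p|/\rho_b(S)$,
$$\dot\ell\le-Kx^2+\sqrt K\,x+\frac{|\omega_d|}{\rho_b(I)}\le\frac14+\frac{|\omega_d|}{\rho_b(I)} .$$
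Thus $\ell$ is bounded on bounded intervals. Lemma 2, (12) and Lemma 4(iii) give safety.

(iv) By (ii), it suffices to consider $[t_0,t_0+T_r+T_s]$, on which $b$ stays in a compact set. Put
$$\delta=\max\{\phi(R_e(t_0)),\,9\Psi(t_0)\}.$$
This tends to zero with the initial error, so assume $\delta<1/2$. Since $\Psi$ does not increase, $\phi(S(t))\le\delta$.

Suppose $\delta<\phi(R_e)<1/2$. The geodesic $R_e\exp(s\sigma^\times)$, $0\le s\le1$, lies in the ball $\{\phi<3/2\}$, on which $\phi^2$ is geodesically convex. It ends at $S$, where $\phi$ is smaller than at $R_e$. So $\phi^2$ has negative derivative at $R_e$ in the direction $\sigma$, which is the direction of $e_\omega$.

Consequently $\phi(R_e(t))\le\delta$, and $|\sigma|=\operatorname{dist}(R_e,S)\le2\delta$. Since $|z|\ge|v|^2$, it follows that $|e_\omega|=O(\sqrt\delta)$ for small $\delta$. All constants depend only on the compact set containing $b$. ∎

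To remove $\mathcal N_b$, a second mode will push $S$ off the cut locus, wherever that locus lies. Its vector field is obtained by conjugating a flow with small shears, a device familiar from [29].

**Lemma 5.** *There are a smooth map $w:\mathcal X\to\mathbb R^3$ and continuous functions $\mu,\varepsilon_0:\mathcal X\to(0,\infty)$ with the following property. Consider absolutely continuous curves $x(s)=(b,S)$ in $\mathcal X$, defined on an initial subinterval of $[0,1]$ and satisfying*
$$\big|x'-(0,Sw(x)^\times)\big|\le\mu(x).$$
*Each such curve stays in a compact set determined by $x(0)$. If it is defined on all of $[0,1]$, it meets $\{\Psi+2\varepsilon_0<1\}$.*

*Proof.* Give $\mathcal X$ an auxiliary complete Riemannian metric. Let $w_0$ be a smooth nowhere-zero field of length at most one, tangent to the slices $b=\text{const}$. A rescaled left-invariant field will do. Denote its flow by $F_s$.

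The set $\mathcal U=\{\Psi<1\}$ is open and is dense in every slice. Call a diffeomorphism $H$ *good at $x$* if $H(F_{[0,1]}(x))$ meets $\mathcal U$. Goodness on a compact set survives uniformly small changes of $H$.

Choose a locally finite sequence of relatively compact flow boxes, with coordinates $(b,a,s)$, $a\in\mathbb R^2$, in which $w_0=\partial_s$. Arrange that the $j$th box contains $D_j\times[0,2h_j]$, with $D_j$ compact and $0<h_j\le\frac12$, and that the sets $Q_j=D_j\times[0,h_j]$ cover $\mathcal X$. Let $\chi_j$ be a cutoff supported in that box and equal to one on $D_j\times[h_j,2h_j]$.

Start from $H_0=\mathrm{id}$ and define $H_j=H_{j-1}\circ\Sigma_j$, where
$$\Sigma_j(b,a,s)=\big(b,\ a+\chi_j(b,a,s)\alpha_j(s),\ s\big).$$
Here $\alpha_j$ is a smooth curve in the disc $\{|\alpha|<\delta_j\}$. If $\delta_j$ is small, then for every such curve:

- $\Sigma_j$ is a diffeomorphism, since for fixed $(b,s)$ it is $C^1$-close to the identity in $a$;
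- $\Sigma_j$ moves points by at most $2^{-j}$;
- goodness on $Q_1,\dots,Q_{j-1}$ is retained.

For each $(b,a)\in D_j$, density provides $|\alpha|<\delta_j$ and $s\in(h_j,2h_j)$ with $H_{j-1}(b,a+\alpha,s)\in\mathcal U$. By openness and compactness, finitely many pairs $(\alpha,s)$ serve all of $D_j$, and their values of $s$ can be made distinct. Let $\alpha_j$ interpolate these pairs. Then $H_j$ is also good on $Q_j$.

On each compact set, the sequence $H_j$ is eventually constant. Its limit $H$ is therefore an injective local diffeomorphism that preserves slices and is good everywhere. It moves points by at most one, so it is proper and hence onto.

Define $w$ by $(0,Sw^\times)=H_*w_0$. During unit time, every orbit of this field meets $\mathcal U$ and stays within distance three of its initial point.

Let $\mathcal K_j$ be the closed $4$-neighborhood of $Q_j$. These sets are compact and locally finite. By compactness, there is $m_j>0$ such that every orbit from $Q_j$ meets $\{\Psi\le1-2m_j\}$ within unit time. By Gronwall's inequality, there is $\mu_j>0$ such that orbits from $Q_j$ perturbed by at most $\mu_j$ stay in $\mathcal K_j$ and meet $\{\Psi<1-m_j\}$. Choose positive continuous functions with $\mu\le\mu_j$ and $2\varepsilon_0\le m_j$ on each $\mathcal K_j$. ∎

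Put $\kappa_1=3\kappa+2+2\Delta T_r$. Choose a smooth function $\varepsilon$ on $\mathcal X$ with
$$0<\varepsilon\le\min\{\varepsilon_0,\tfrac14\},\qquad|d\varepsilon|\le\frac1{2\kappa_1}.$$
A partition of unity summed with sufficiently small positive weights gives such a function. For an escape time $T_e>0$, define
$$\nu_0=\gamma w,\qquad\gamma=\frac1{T_e}+\frac{|\dot b|+\Delta}{\mu}.$$
The hybrid law has a logic variable $q\in\{0,1\}$. It applies (1) with $u=G^{-1}(\nu_q-f)$, and $u=0$ at the target, according to the following rules.

| Mode | Flow is allowed when | The jump $q^+=1-q$ is allowed when |
|---|---|---|
| $q=1$ | $\Psi+\varepsilon\le1$ | $\Psi+\varepsilon\ge1$ |
| $q=0$ | $\Psi+2\varepsilon\ge1$ | $\Psi+2\varepsilon\le1$ |

**Theorem 4.** *Under Assumptions 1 and 2, the hybrid law is locally bounded on its flow sets. For every $t_0$ and every initial condition in $\mathcal M_{\lambda(t_0)}\times\mathbb R^3\times\{0,1\}$, each maximal solution is safe, jumps at most twice, and satisfies*
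$$R(t)=R_d(t),\qquad\omega(t)=\omega_d(t)\qquad\text{for all }t\ge t_0+T_e+T_r+T_s .$$
*The target is Lyapunov stable as in Theorem 3(iv).*

*Proof.* Flow in mode 0 requires $\Psi\ge\frac12$, which excludes the target. Together with Theorem 3(i), this proves local boundedness. Every admissible state lies in the jump set or in the interior of the flow set, so a solution can be continued from it.

*Mode 1.* Here $\Psi<1$, and (13) applies. Where $\Psi\ge\frac12$,
$$k\le2\kappa W,\qquad K\le\kappa W,\qquad|\dot b|\le2W,\qquad1\le T_rW.$$
By (12), $|\nu|+|\dot b|\le\kappa_1W$, and so $|\dot\varepsilon|\le W/2$. Thus $\Psi+\varepsilon$ strictly decreases while $\Psi\ge\frac12$. Once $\Psi<\frac12$, it stays so, and $\Psi+\varepsilon<1$.

It follows that no jump occurs after any positive time of flow in mode 1. Theorem 3(ii) then gives safety, and exact tracking within $T_r+T_s$.

*Mode 0.* Here $\nu=\gamma w+Gd$. In the time variable $s=\int\gamma\,dt$, the curve $x=(b,S)$ satisfies
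$$\big|x'-(0,Sw^\times)\big|\le\frac{|\dot b|+\Delta}{\gamma}\le\mu .$$
By Lemma 5, it cannot remain in the flow set up to $s=1$. Since $\gamma\ge1/T_e$, the flow lasts at most $T_e$. Meanwhile, $(b,S)$ stays in a compact set and $\nu$ is bounded. Lemma 4(iii) excludes both constraint violation and blow-up.

The solution must therefore jump to mode 1, at a point where $\Psi+2\varepsilon\le1$. There $\Psi+\varepsilon<1$, so it cannot jump back at once, and by the first part it never jumps again.

The longest possible sequence of modes is thus $1,0,1$, with the first jump at time $t_0$. This gives the time bound. Near the target, mode 0 must jump immediately and mode 1 cannot jump, so Theorem 3(iv) applies. ∎

**Remark 2.** A torque bound valid for all initial states is impossible, because an arbitrarily large angular momentum must be removed within a fixed time. The theorems give a torque that is essentially bounded along each safe solution on bounded time intervals.

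## V. Results and Discussions

This section proves sharpness and gives two analytical examples. No simulations are reported. The next theorem adapts the obstruction of [11], [12] to convergence to a neighborhood.

**Theorem 5.** *Let $R_d$ be constant and $\tau_d=0$. Let $\mathcal O\subset\mathrm{SO}(3)$ be open, and let $\mathcal E\subset\mathcal O$ be an open ball about $R_d$ of radius less than $\pi$. Fix $T>0$ and a measurable, locally bounded feedback $\tau(R,\omega)$ on $\mathcal O\times\mathbb R^3$. Call a state settled if all its maximal Filippov solutions exist in $\mathcal O\times\mathbb R^3$ on $[0,T]$ and have $R(T)\in\mathcal E$.*

*If $\mathcal O$ contains a loop that is not contractible in $\mathcal O$, then the unsettled states include a rest state and have positive five-dimensional Hausdorff outer measure.*

*Proof.* The following fact is used [22, §§7–8]. Suppose that all Filippov solutions from a compact set exist on $[0,T]$ in the domain. Then they form a compact family. Moreover, solutions of the equation mollified at a sufficiently small scale exist on $[0,T]$ and are uniformly close to members of that family.

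Take a loop of settled states. A sufficiently fine mollification of the torque gives a smooth flow that keeps the loop in $\mathcal O\times\mathbb R^3$ and carries its attitudes into $\mathcal E$. Since $\mathcal E$ is contractible, the attitude loop is contractible in $\mathcal O$.

Now choose a smooth embedded noncontractible loop, with a tubular neighborhood $\mathbb S^1\times D^2\subset\mathcal O$. Every circle $\mathbb S^1\times\{a\}\times\{\omega\}$ must contain an unsettled state. The unsettled states in this neighborhood therefore project onto $D^2\times\mathbb R^3$ under a locally Lipschitz map. Both conclusions follow. ∎

With one boresight $g$, the admissible set contains the full roll $R_d\exp(2\pi s\,g^\times)$, $0\le s\le1$. This loop is not contractible even in SO(3). In the setting of [1], the dimension five in Theorem 3 is therefore optimal, and Theorem 4 cannot hold for a memoryless law.

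**Remark 3.** In [1], invariance and fixed-time convergence are asserted for every initial attitude in
$$\mathcal O=\{R\text{ admissible}:\operatorname{tr}(R_d^\top R)>-1\}.$$
Let $R_d$ be constant, and suppose that some closed cone, with axis $y_i$, misses $-R_dg$. This holds whenever there are at least two disjoint cones, and in both examples of [1].

Take a slightly larger closed cap $D$ that misses $-R_dg$ and the other cones. Let $Q(x)$ be the shortest rotation from $R_dg$ to $x$. The disc $\{Q(x)R_d:x\in D\}$ has its boundary in $\mathcal O$. It meets the forbidden circle $\{R:Rg=y_i\}$ once, transversally.

If this boundary were contractible in $\mathcal O$, some sphere mapped into SO(3) would have odd intersection number with that circle. This contradicts $\pi_2(\mathrm{SO}(3))=0$. By Theorem 5, no single memoryless locally bounded law has the asserted property on all of $\mathcal O$. Theorem 3 uses a different exceptional set, and Theorem 4 covers every admissible initial state.

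**Example 1 (closed form).** Consider a constant reference, one boresight $g$, and $n\ge1$ fixed cones with disjoint closures, as in the examples of [1].

Stereographic projection from $y_1$ maps the admissible boresight directions onto a disc with $n-1$ closed discs removed. Radial stretchings in disjoint annuli shrink the inner discs to points and send the outer circle to infinity, as in the navigation transformation [25]. The roll angle $\psi$ is defined globally by using the shortest rotation from $-y_1$ to $Rg$. After translation, this gives coordinates
$$(x,\psi)\in(\mathbb R^2\setminus\{a_2,\dots,a_n\})\times\mathbb S^1$$
in which $R_d$ is $(0,0)$. Evaluate them at $R_dS$ and put
$$U=|x|^2\Big(1+\sum_{i=2}^n\frac1{|a_i||x-a_i|-a_i\cdot(x-a_i)}\Big)+\tan^2\frac\psi2,\qquad\Psi=\frac2\pi\arctan\sqrt U .$$
Then $\Psi=1$ exactly where $\psi=\pi$ or $x$ lies on a ray $\{sa_i:s>1\}$. The sublevel sets below one are compact, and $\Psi$ is comparable to $\phi(S)$.

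The contribution of the $i$th cone to $U$ is $2m_i^2/(1-m_i^2)$, where $m_i=|x|/(|x-a_i|+|a_i|)$. By the triangle inequality, $m_i$ does not decrease along rays from the origin. Hence, with $\xi=(x,\psi)$ and $|\psi|<\pi$,
$$\xi\cdot\nabla U\ge|\xi|^2/2 .$$

Near an admissible point of an exceptional ray, the $x$-part of $U$ is a smooth positive function divided by the squared distance to that ray. The roll term has the same form near $\psi=\pi$. Thus $|\nabla U|/U^{3/2}$ is locally bounded away from zero near $\{\Psi=1\}$.

These two estimates show that $|\nabla\Psi|=|\nabla U|/(\pi\sqrt U(1+U))$, where defined, is bounded away from zero on compact sets. Since $\dot b=0$, the proofs of Theorem 3(i), (ii) and (iv) apply to (11) with the explicit gains
$$k=\frac{2\sqrt\Psi}{T_r|e_r|},\qquad K=0,$$
and with another constant in place of $9$. This gives safe, exact, fixed-time regulation outside a closed null set without computing geodesics.

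**Example 2 (merging cones).** Let one instrument avoid two cones with half-angles below $\pi/2$, and let $\lambda=(y_1,y_2)\in\mathbb S^2\times\mathbb S^2$. The complement of the two closed caps is always an annulus or a disc, so Assumption 1 holds.

Theorem 4 therefore applies to every locally Lipschitz motion of the two axes and every reference satisfying Assumption 2. The cones may merge and separate during the maneuver, which changes the topology of the admissible set. No preview of their motion is required.

## VI. Conclusions

For a fully actuated spacecraft with known inertia and a known disturbance bound, connectedness of the admissible sets suffices for safe and exact tracking of an admissible reference in any prescribed time. A memoryless locally bounded law achieves this outside a closed set of dimension at most five, and one binary variable removes that set. Both statements are optimal for fixed admissible sets that are not simply connected. Efficient computation of the general potential and its gains, and performance under a given torque limit, are not addressed.
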